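# Exact conversion of an unknown von Neumann measurement into a unitary gate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device performing an unknown von Neumann measurement destroys its input and prints a label. We ask whether it can be used to apply the unitary system–pointer interaction of that measurement, in which nothing is destroyed and no outcome is selected. We show that this can be done without any error, and that the optimal expected number of uses in dimension $d$ is $\Theta(d^2)$. The scheme works for all projective measurements, without knowledge of the ranks. If $N$ uses are stored before the input arrives and $k$ are made afterwards, the optimal fidelity is $1-\Theta(1/N^2)$ if and only if $k<d^2$. For $k>d^2$ the error is exponentially small in $N$. Finally, with $n$ uses in total and fixed $d$, the optimal error is never zero but is doubly exponentially small, $2^{-2^{\Theta(n)}}$.

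## I. Introduction

In storage and retrieval (SAR), an unknown device is used $N$ times and must later be imitated on a fresh input. For unitary channels the optimal deterministic and probabilistic schemes are known [1, 2]. The study of von Neumann measurements began in [3]. Lewandowska, Kukulski, Pawela and Puchała [4] proved that their optimal fidelity is $1-\Theta(1/N^2)$, and this remains true with indefinite causal order [5].

The converse in [4] replaces the measurement by a unitary black box, which is at least as useful. This suggests asking whether the replacement can be carried out physically. Can a box that destroys its input and returns only a label be turned into a unitary gate? The natural target is von Neumann's premeasurement, which shifts a pointer coherently by the value of the observable. It is the canonical Naimark dilation of the measurement. Recent work on SAR treats access to a measurement and access to its dilation as separate resources [6].

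The conversions known to us are approximate or need prior information. Copies of a state generate rotations about it with error $O(1/N)$ [7]. A verifier that returns the tested state can drive a small rotation through the Zeno effect [8]. Error correction extracts a rotation from a channel to first order in a parameter [9]. A qubit measurement in a known plane yields an exact gate [10], and a known measuring device can approximate other instruments [11]. Exact universal transformations are known for *unitary* boxes, notably inversion [12, 13], but they use the quantum output of the box.

In this work we show that the conversion is possible exactly, and we determine its cost up to a constant factor. We also find exactly how many uses of the box during retrieval are needed to break the $1/N^2$ law for this task, and how fast the error can decay with a fixed total number of uses. The main new tool is an amplification step: if a state already contains the desired output with some amplitude, one destructive measurement increases that amplitude with certainty.

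Several ingredients come from earlier work. Our memory states and retrieval operator are adapted from port-based teleportation [14, 15]. Failing without disturbing the input is the success-or-draw principle of [16]. Converting a state in equal portions against a catalyst follows [17]. The bound $d^2$ adapts the differentiation method of Odake, Yoshida and Murao [18] to approximate schemes and to random stopping. For exact transformations of unitaries, queries made before and after the arrival of the input were counted separately in [19].

Section II defines the problem and states the three theorems. Section III gives the construction and outlines the converse. Section IV treats a fixed number of uses, and Section V discusses what remains open. The technical proofs are in the appendices.

## II. Problem formulation

### A. Mathematical framework

Let $d\ge2$. We write $|Y\rangle\!\rangle=\sum_iY|i\rangle\otimes|i\rangle$, $|\omega\rangle=|\mathbb 1\rangle\!\rangle/\sqrt d$ and $\Phi_W(\rho)=W\rho W^\dagger$. The Hilbert–Schmidt norm is $\|\cdot\|_2$.

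A projective measurement $\mathcal P=\{P_x\}_{x=0}^{d-1}$ on $\mathbb C^d$ consists of orthogonal projections, possibly zero, that sum to $\mathbb 1$. It is a von Neumann measurement $\mathcal P_U$ if $P_x=U|x\rangle\langle x|U^\dagger$ for a unitary $U$. The black box is the channel
$$\rho\mapsto\sum_x\operatorname{tr}(P_x\rho)\,|x\rangle\langle x|.$$
To work with vectors, we describe a use with outcome $x$ by applying $P_x$ to the probe register. That register is never touched again.

The target acts on a system $S$ and a pointer $M$, both of dimension $d$:
$$W=\sum_xP_x\otimes X^x,\qquad X|j\rangle=|j+1\bmod d\rangle. \tag{1}$$
Its input $\psi$ may be entangled with a reference. We often omit tensor product signs.

### B. Conversion setup

A scheme interleaves uses of the box with finite-dimensional quantum instruments that do not depend on $\mathcal P$. We consider two kinds.

An *exact scheme* decides from its measurement results when to stop. For every von Neumann measurement and every input it stops with probability one, and the resulting channel is $\Phi_W$.

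An *$(N,k)$ scheme* makes at most $N$ uses before receiving $\psi$ and at most $k$ afterwards. Thus $k=0$ is SAR. If $Q_U$ is the Choi matrix of the channel produced from $\mathcal P_U$, we put
$$F_d(N,k)=\sup\int dU\,\frac1{d^4}\langle\!\langle W|Q_U|W\rangle\!\rangle,$$
where the supremum is over $(N,k)$ schemes and $dU$ is the Haar measure.

**Theorem 1.** *There is an exact scheme whose expected number of uses is less than $115d^2$. Every exact scheme makes at least $d^2$ uses in expectation, for every von Neumann measurement.*

**Theorem 2.** *For fixed $d$ and $k$, as $N\to\infty$,*
$$1-F_d(N,k)=\begin{cases}\Theta(1/N^2),&k<d^2,\\ O(1/N^3),&k=d^2,\\ e^{-\Omega(N)},&k>d^2.\end{cases}$$

**Theorem 3.** *For $0<\varepsilon\le1/4$, a scheme with at most $O(d^2\log d+d\log\log(1/\varepsilon))$ uses applies $W$ exactly, except for a heralded failure of probability $\varepsilon$. Conversely,*
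$$1-F_d(0,n)\ge d^{-2}\,\big(256(n+2)\big)^{-2^n}. \tag{2}$$
*Hence $1-F_d(0,n)=2^{-2^{\Theta(n)}}$ for fixed $d$.*

All our constructions work, with the same guarantees, for every projective measurement. Reading the pointer after $W$ gives the nondestructive measurement. Conjugating $W$ by the pointer reflection $j\mapsto-j$ gives $W^\dagger$, so the pointer can also be uncomputed. This has the following consequence.

**Corollary 1.** *With an expected $O(d^2)$ uses of an unknown destructive projective measurement one can implement exactly its Lüders instrument $\{\rho\mapsto P_x\rho P_x\}$, any gate $\sum_xe^{i\varphi_x}P_x$, and the controlled version of that gate.*

## III. Fidelity bounds

This section presents the ideas behind Theorems 1 and 2. The remaining calculations are in Appendices A and B.

### A. Lower bound

We use a flag register to label the branches of a superposition. We say that an operation *turns* one vector into another if it does so for every outcome of the box, up to a discarded tensor factor independent of the input.

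**Lemma 1 (amplification).** *There is an operation using the box once which, for all vectors $\chi,\zeta_f$ of $SM$ and any further registers, turns*
$$|0\rangle\chi+\sqrt{d^2-1}\,|1\rangle W\chi+\sum_{f\ge2}|f\rangle\zeta_f\quad\text{into}\quad d\,|1\rangle W\chi+\sum_{f\ge2}|f\rangle\zeta_f.$$

*Proof.* Add two qudits $A,B$. We use two isometries from $S$ to $ABS$ that are familiar from asymmetric cloning [20]:
$$J_0|s\rangle=|s\rangle_A|\omega\rangle_{BS},\qquad J_1|s\rangle=|\omega\rangle_{AB}|s\rangle_S.$$
Since $J_0^\dagger J_1=\mathbb 1/d$, the map $J_\perp=(dJ_1-J_0)/\sqrt{d^2-1}$ is an isometry with $J_0^\dagger J_\perp=0$. Proceed as follows.

1. Apply the isometry $|1\rangle\langle0|\otimes J_0+|1\rangle\langle1|\otimes J_\perp+\sum_{f\ge2}|f\rangle\langle f|\otimes J_1$.
2. Send $A$ to the box, obtaining a label $y$.
3. Apply $X^y$ to $M$, coherently controlled on the projection $|1\rangle\langle1|\otimes|\omega\rangle\langle\omega|_{BS}$.

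We have $J_0J_0^\dagger=\mathbb 1_A\otimes|\omega\rangle\langle\omega|_{BS}$, and this commutes with $(P_y)_A$. So step 3 affects only the term containing $J_0$. On that term, $X^y(P_y)_AJ_0\chi=(P_y)_AJ_0W\chi$. The component with flag 1 therefore becomes
$$(P_y)_A\big(J_0+\sqrt{d^2-1}\,J_\perp\big)W\chi=d\,(P_y)_AJ_1W\chi.$$
Every branch now contains the same factor $(P_y\otimes\mathbb 1)|\omega\rangle_{AB}$, which we discard. ∎

Lemma 1 needs some amplitude of $W\psi$ to start from. We borrow it from a stored memory, and return it after the amplification.

Let $\lambda=(\lambda_1,\dots,\lambda_d)$ range over Young diagrams with $N$ boxes and at most $d$ rows. Let $d_\lambda$ and $m_\lambda$ be the dimensions of the corresponding irreducible representations of $U(d)$ and $S_N$. Let $\Pi_\lambda$ be the isotypic projection on $N$ reference qudits $B_1\cdots B_N$.

A *weight* is a function $w(\lambda)\ge0$. We identify it with the operator $\sum_\lambda w(\lambda)\Pi_\lambda$. Put $h(\lambda)=d_\lambda/m_\lambda$ and $\Sigma(w)=\sum_\lambda w(\lambda)d_\lambda^2$.

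For storage, prepare $\sqrt{wh}\,\bigotimes_j|\mathbb 1\rangle\!\rangle_{A_jB_j}$, up to normalization, and measure all probes $A_j$. The outcomes $x=(x_1,\dots,x_N)$ leave the memory
$$\phi_x[w]=\sqrt{wh}\,\bigotimes_j|P_{x_j}\rangle\!\rangle_{A_jB_j},\qquad\sum_x\|\phi_x[w]\|^2=\Sigma(w). \tag{3}$$

Call $\nu$ a *neighbor* of $\lambda$ if both arise by adding a box to the same diagram. This includes $\nu=\lambda$. Define $w^-(\lambda)=0$ if $\lambda_d=0$, and otherwise let $w^-(\lambda)$ be the minimum of $w$ over the neighbors of $\lambda$.

**Lemma 2 (retrieval).** *For every $w$ and $x$ there is a contraction $L_x$ on $B_1\cdots B_NSM$, independent of $\mathcal P$, such that*
$$L_x\big(\phi_x[w]\,\psi\big)=\phi_x[w^-]\,W\psi.$$

The proof is in Appendix A.1. Measuring whether $L_x$ has succeeded could damage the input, so we only apply it coherently. Write
$$\Psi[u,v]=|0\rangle\phi_x[u]\,\psi+|1\rangle\phi_x[v]\,W\psi.$$

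**Lemma 3 (transfer).** *If $0\le\delta\le u$ and $(d^2-1)\delta\le v+(u-\delta)^-$, then one use of the box turns $\Psi[u,v]$ into $\Psi[u-\delta,v+\delta]$.*

*Proof.* Suppose two flag values carry $\phi_x[s]\xi$ and $\phi_x[t]\xi$ with the same $\xi$. A flag rotation controlled on $\lambda$ replaces $(s,t)$ by any pair of weights with the same sum. We call this regrouping.

Move the weight $u-\delta$ from flag 0 to flag 2. On flags 2 and 3, apply a unitary dilation of the contraction of Lemma 2 for $u-\delta$. With $b=(u-\delta)^-$, the state becomes
$$|0\rangle\phi_x[\delta]\psi+|1\rangle\phi_x[v]W\psi+|2\rangle\phi_x[b]W\psi+|3\rangle\zeta$$
for some $\zeta$. By assumption, we can regroup flags 1 and 2 so that flag 1 has weight $(d^2-1)\delta$.

Apply Lemma 1 with $\chi=\phi_x[\delta]\psi$. Flag 0 is now empty, and flags 1 and 2 have total weight $v+b+\delta$. Regroup them as $(v+\delta,b)$. Flags 2 and 3 again hold exactly the output of the dilation. Undoing it gives $|2\rangle\phi_x[u-\delta]\psi$, and we rename this flag 0. ∎

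**Corollary 2.** *Let $k\ge d^2$ and $0\le v\le\min\{w,\,kw^-/d^2\}$. Then $k$ uses turn $\Psi[w,0]$ into $\Psi[w-v,v]$.*

*Proof.* Apply Lemma 3 repeatedly with $\delta=v/k$. In step $j$ we have $w-j\delta\ge(1-j/k)w$. Since $w^-\ge d^2\delta$,
$$(j-1)\delta+(w-j\delta)^-\ge\big(j-1+d^2-jd^2/k\big)\delta\ge(d^2-1)\delta,$$
as required. ∎

Now measure the flag. With probability $\Sigma(v)/\Sigma(w)$ we hold exactly $W\psi$. Otherwise we hold exactly $\psi$ and can try again.

It remains to choose $w$, which is done in Appendix A.2. For Theorem 1 it suffices to store $36d^2$ maximally entangled pairs, the kind of initial state used by the pretty good learning scheme of [4].

### B. Upper bound

When the measured basis is rotated, the target $W$ changes at a definite rate. Only uses made after the arrival of the input can supply this change, and $d^2$ of them are needed. An approximate scheme can hide the deficit in its error term. That term is a polynomial of degree about $N$ in $U$, so it cannot be both small and rapidly varying. Appendix B makes this precise.

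**Lemma 4.** *For $k<d^2$,*
$$1-F_d(N,k)\ge\frac{(d^2-k)^2}{d^6\,(2N+2k+5)^2}.$$
*Every exact scheme makes at least $d^2$ uses in expectation, for every $U$.*

## IV. Fixed number of uses

### A. Doubly exponential scheme

Put $\kappa=d^2-1$, $c=1/(2\kappa^3)$ and
$$\Omega_\tau=\sqrt{1-\tau}\,|0\rangle\psi+\sqrt\tau\,|1\rangle W\psi.$$
We want to pass from $\Omega_0$ to $\Omega_1$. Regroup the flags and apply Lemma 1 with $\chi=\sqrt\delta\,\psi$, where $\delta=\min\{1-\tau,\tau/\kappa\}$. One use then achieves
$$\tau\mapsto\min\{1,\ \tau d^2/\kappa\}. \tag{4}$$
For very small $\tau$ there is a much faster step.

**Lemma 5.** *Let $0<p<1$ and $0\le\tau\le p/2$. With $d+1$ uses, $\Omega_\tau$ can be turned into $\Omega_{cp}$ with probability $1-p$ and into $\Omega_{\tau/p}$ with probability $p$. The case that occurs is heralded.*

*Proof.* Take diagrams with $d$ boxes. The neighbors of $\mu=(1^d)$ are $\mu$ and $\nu=(2,1^{d-2},0)$, with $d_\mu=1$ and $d_\nu=\kappa$. Let the only nonzero weights be
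$$u(\mu)=1-p,\qquad u(\nu)=\frac{p-\tau}{\kappa^2},\qquad v(\nu)=\frac{\tau}{\kappa^2},\qquad\delta(\mu)=cp(1-p).$$
Then $\Sigma(u)=1-\tau$ and $\Sigma(v)=\tau$. So we obtain $\Psi[u,v]$ by preparing the storage state controlled on the flag and measuring the $d$ probes.

We have $\kappa\delta(\mu)\le p/(2\kappa^2)\le u(\nu)$ and $\kappa\delta(\mu)\le u(\mu)-\delta(\mu)$. Lemma 3 therefore gives $\Psi[u-\delta,v+\delta]$. Finally measure $\lambda$, after which the memory factors out. The result $\mu$ has probability $1-p$ and leaves $\Omega_{cp}$. The result $\nu$ leaves $\Omega_{\tau/p}$. ∎

The scheme is as follows.

1. Apply Lemma 5 with $\tau=0$ and $p=\varepsilon$. On the result $\nu$, declare failure.
2. While $\tau<c^2/2$, apply Lemma 5 with $p=\sqrt\tau$.
3. Apply (4) until $\tau=1$.

Only step 1 can fail. If it succeeds, $t=\tau/c^2$ is at least $\varepsilon$. In step 2, *both* results give a new value at least $c\sqrt\tau$, so $t$ is replaced by at least $\sqrt t$. Hence step 2 takes at most $\lceil\log_2\log_2(1/\varepsilon)\rceil$ rounds. Since $d^2/\kappa\ge e^{1/d^2}$, the total number of uses is at most
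$$(d+1)\big(1+\lceil\log_2\log_2(1/\varepsilon)\rceil\big)+\lceil d^2\ln(8\kappa^6)\rceil.$$
This proves the first part of Theorem 3. For qubits the bound is $38+3\lceil\log_2\log_2(1/\varepsilon)\rceil$.

### B. Impossibility of perfect conversion

The obstruction already appears for qubits. Along some sequence of outcomes, the scheme holds nothing better than copies of one basis vector. Implementing $W$ would let it prepare the other one, contradicting the impossibility of a universal NOT gate [21]. Appendix C gives a stable version of this argument, which loses one square root per use and yields (2).

## V. Conclusions and discussion

An unknown destructive projective measurement can simulate its own unitary premeasurement exactly, at an expected cost of order $d^2$, and this order is optimal for von Neumann measurements. Any protocol that uses the measurement coherently can therefore be run without error on a device with classical output.

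The $1/N^2$ law of storage and retrieval survives up to $d^2-1$ additional uses during retrieval and fails at $d^2$. A bounded number of uses never gives a perfect conversion, unlike for unitary inversion, but the error decays doubly exponentially.

We have not determined the best constant in Theorem 1 or the exact rates in Theorem 2 for $k\ge d^2$. The bound $d^2$ concerns the full unitary $W$, and the Lüders instrument alone may be cheaper. We have counted only uses of an ideal box, so gate complexity and robustness to noise also remain to be studied.

## Appendix A: Proof of lower bound

### 1. Proof of Lemma 2

Let $E_j=|\mathbb 1\rangle\!\rangle\langle\!\langle\mathbb 1|_{B_jS}$, and put
$$T=\sum_jE_j,\qquad T_x=\sum_jE_j\otimes X^{x_j},\qquad\beta_x=\bigotimes_j|P_{x_j}\rangle\!\rangle_{A_jB_j}.$$
The map $\langle\!\langle\mathbb 1|_{B_jS}\,|P_{x_j}\rangle\!\rangle_{A_jB_j}$ from $S$ to $A_j$ equals $P_{x_j}$. Also $P_{x_j}W=P_{x_j}\otimes X^{x_j}$. Term by term, this gives
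$$T_x(\beta_x\psi)=T(\beta_xW\psi). \tag{A1}$$

Let $\Theta_\alpha$ be the isotypic projections of the representation $G\mapsto G^{\otimes N}\otimes\bar G$ of $U(d)$ on $B_1\cdots B_NS$. They commute with all $E_j$ and $\Pi_\lambda$. By the Pieri rule, $\Theta_\alpha\Pi_\lambda\neq0$ only if $\alpha=\lambda-e_i$ for some $i$. Such a highest weight $\alpha$ is a Young diagram unless $i=d$ and $\lambda_d=0$.

We recall the spectrum of $T$ [15]. The quadratic Casimir operator of the representation above is $C_B+d-2T$, where $C_B$ is that of $G^{\otimes N}$. Its value at highest weight $\alpha$ is $\sum_l\alpha_l(\alpha_l+d+1-2l)$. Hence $T=\lambda_i+d-i$ on the range of $\Theta_{\lambda-e_i}\Pi_\lambda$.

By the Weyl and Frobenius dimension formulas,
$$h(\lambda)\propto\prod_l(\lambda_l+d-l)!. \tag{A2}$$
Thus $T\Theta_\alpha=c_\alpha h\Theta_\alpha$ with a constant $c_\alpha>0$ whenever $\alpha$ is a Young diagram. Summing over these $\alpha$, define
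$$R_x=\sum_\alpha T^{-1/2}T_xT^{-1/2}\Theta_\alpha.$$
This is a contraction, because
$$|\langle a|T_x|b\rangle|\le\sum_j\|E_j^{1/2}a\|\,\|E_j^{1/2}b\|\le\|T^{1/2}a\|\,\|T^{1/2}b\|.$$
Since $\phi_x[1]=\sqrt h\,\beta_x$, equation (A1) gives, for every Young diagram $\alpha$,
$$R_x\Theta_\alpha\big(\phi_x[1]\psi\big)=\Theta_\alpha\big(\phi_x[1]W\psi\big). \tag{A3}$$

Now set
$$L_x=\sum_\alpha\sqrt{w^-}\,R_x\,w^{-1/2}\,\Theta_\alpha,$$
summing over the Young diagrams $\alpha$ such that $w>0$ on all one-box extensions of $\alpha$. Any two extensions $\lambda,\nu$ of $\alpha$ are neighbors, so $w^-(\lambda)\le w(\nu)$. Each block, and hence $L_x$, is therefore a contraction. For every omitted $\alpha$ we have $w^-\Theta_\alpha=0$. The lemma now follows from (A3). ∎

### 2. Choice of the memory

*The exact scheme of Theorem 1.* Take $N=36d^2$ and $w=d^{-N}/h$, so that the storage state is $|\omega\rangle^{\otimes N}$. Use Corollary 2 with $k=d^2$ and $v=w^-$. For neighbors $\lambda=\alpha+e_i$ and $\nu=\alpha+e_j$, equation (A2) gives
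$$\frac{w(\nu)}{w(\lambda)}=\frac{\lambda_i+d-i}{\nu_j+d-j}\ge\frac{\lambda_d}{\lambda_1+d}.$$

The numbers $w(\lambda)d_\lambda^2=d_\lambda m_\lambda/d^N$ form the Schur–Weyl distribution of the maximally mixed state. For it, $|\mathbb E\lambda_i-N/d|\le2\sqrt N$ for every $i$ [22, Theorem 1.4]. Since $\lambda_1\ge N/d$, the probability of getting $\psi$ back is at most
$$\mathbb E\,\frac{\lambda_1-\lambda_d+d}{\lambda_1+d}\le\frac{4\sqrt N+d}{N/d+d}=\frac{25}{37}.$$
Each attempt makes $37d^2$ uses. Repeating until success costs at most $37^2d^2/12<115d^2$ uses in expectation.

*Theorem 2 for $k>d^2$.* Take $w=(k/d^2)^{\lambda_d}$. Neighbors satisfy $\nu_d\ge\lambda_d-1$, so Corollary 2 applies with $v=w$ for $\lambda_d\ge1$ and $v=0$ otherwise. The Cauchy identity gives $\Sigma(1)=\binom{N+d^2-1}{d^2-1}$, and some diagram has $\lambda_d=\lfloor N/d\rfloor$. Therefore
$$1-F_d(N,k)\le\frac{\Sigma(w-v)}{\Sigma(w)}\le\binom{N+d^2-1}{d^2-1}\Big(\frac{d^2}{k}\Big)^{\lfloor N/d\rfloor}.$$

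*Theorem 2 for $k<d^2$.* We make no uses during retrieval. Store with the weight $u=\lambda_d^2$, and put
$$\Xi(\psi)=\bigoplus_x\phi_x[1]\psi,\qquad R=\bigoplus_xR_x,\qquad\Lambda=\sum_\lambda\lambda_d\Pi_\lambda,\qquad\Lambda'=\sum_{\alpha_d\ge0}\alpha_d\Theta_\alpha.$$
For a unit vector $\psi$ we hold $\Lambda\Xi(\psi)$, of squared norm $\Sigma(u)$. We have $\|\Lambda-\Lambda'\|\le1$, and (A3) gives $R\Lambda'\Xi(\psi)=\Lambda'\Xi(W\psi)$.

Moreover $\|\Lambda'\Xi(\psi)\|^2=\langle\psi|\operatorname{tr}_B(h\Lambda'^2)|\psi\rangle$, which is independent of $\psi$ by Schur's lemma. So $R$ preserves the norm of $\Lambda'\Xi(\psi)$. The isometry $\widetilde R:\xi\mapsto R\xi\oplus\sqrt{\mathbb 1-R^\dagger R}\,\xi$ thus maps it to $\Lambda'\Xi(W\psi)\oplus0$. By the triangle inequality,
$$\big\|\widetilde R\Lambda\Xi(\psi)-\Lambda\Xi(W\psi)\oplus0\big\|^2\le4\Sigma(1).$$
The second vector is a product of $W\psi$ with a memory state. Applying $\widetilde R$ and discarding the memory therefore has infidelity at most $4\Sigma(1)/\Sigma(u)$.

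Removing $r=\lfloor N/2d\rfloor$ full columns does not change $d_\lambda$, so
$$\sum_{\lambda_d\ge r}d_\lambda^2=\binom{N-rd+d^2-1}{d^2-1}\ge2^{1-d^2}\,\Sigma(1). \tag{A4}$$
Hence the infidelity is $O(1/N^2)$.

*Theorem 2 for $k=d^2$.* Take $w=\sum_{i=1}^{\lambda_d}i^2$ and $v=w-u$, with $u=\lambda_d^2$ as above. Then $v\le w^-$, so Corollary 2 applies. On flag 0 we are left with $\phi_x[u]\psi$, to which we apply the preceding retrieval. The total infidelity is at most
$$\frac{\Sigma(u)}{\Sigma(w)}\cdot\frac{4\Sigma(1)}{\Sigma(u)}=O(1/N^3),$$
by (A4) and $w\ge\lambda_d^3/3$. ∎

## Appendix B: Proof of upper bound

Here we prove Lemma 4, which completes Theorems 1 and 2.

### 1. A linear witness

Let $H_1,\dots,H_{d^2-1}$ be a Hilbert–Schmidt orthonormal basis of traceless Hermitian matrices, and let $H_0=\mathbb 1/\sqrt d$. Recall that $\sum_{a\ge0}\operatorname{tr}(H_aKH_aK^\dagger)=|\operatorname{tr}K|^2$.

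Let $Z=\sum_xe^{2\pi ix/d}|x\rangle\langle x|$, and let $|f\rangle$ be a unit vector with $X|f\rangle=e^{2\pi i/d}|f\rangle$. For a linear map $\mathcal K$ from $d\times d$ matrices to operators on $SM$, define
$$\Gamma(\mathcal K)=\sum_{a\ge1}\operatorname{tr}\big[(UZ^\dagger H_aZU^\dagger\otimes|f\rangle\langle f|)\,\mathcal K(H_a)\big].$$
Scalar multiples of the identity in $\mathcal K(H_a)$ do not contribute, and $|\Gamma(\mathcal K)|\le\sum_{a\ge1}\|\mathcal K(H_a)\|_2$.

If $\mathcal K$ is completely positive and $\mathcal K(\mathbb 1)=\gamma\mathbb 1$, then
$$\Gamma(\mathcal K)\ge-\gamma. \tag{B1}$$
Indeed, the missing term $a=0$ equals $\gamma$. With that term included, the sum is $\sum_l|\operatorname{tr}K_l|^2$, where the $K_l$ are Kraus operators of $H\mapsto ZU^\dagger\langle f|\mathcal K(H)|f\rangle UZ^\dagger$.

Let $\partial_H$ be the derivative at $t=0$ along $Ue^{-itH}$. We have $W=UCU^\dagger$ with $C=\sum_x|x\rangle\langle x|\otimes X^x$, so $-iW^\dagger\partial_HW=U(H-C^\dagger HC)U^\dagger$. With the pointer in $|f\rangle$, the gate $C$ acts as $Z$. Consequently
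$$\Gamma(H\mapsto-iW^\dagger\partial_HW)=(|\operatorname{tr}Z|^2-1)-(d^2-1)=-d^2. \tag{B2}$$

### 2. Schemes with a bounded number of uses

Pad the scheme with dummy uses so that it makes exactly $n=N+k$. The box is $U^\dagger$ followed by a fixed measurement. After purification, the scheme is thus an isometry $V$ built from $n$ calls to $U^\dagger$ and fixed isometries.

Let $V_j$ be its part up to and including the $j$th call. The product rule gives
$$-iV^\dagger\partial_HV=\sum_{j=1}^nV_j^\dagger HV_j, \tag{B3}$$
where $H$ acts on the $j$th probe. The terms with $j\le N$ are scalars, because the input has not yet been touched. By (B1), the value of $\Gamma$ on (B3) is at least $-k$.

Write $V=W\otimes g+D$, where $g=d^{-2}\operatorname{tr}_{SM}(W^\dagger V)$ is a vector of the environment. The fidelity at $U$ is $\mathcal F=\|g\|^2$, and $\|D\|_2^2=d^2(1-\mathcal F)$. We have
$$V^\dagger\partial_HV=\mathcal F\,W^\dagger\partial_HW+\langle g|\partial_Hg\rangle\mathbb 1+D^\dagger\partial_HV+(W\otimes g)^\dagger\partial_HD.$$
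Using (B2) and $\|\partial_{H_a}V\|\le n$, we obtain
$$d^2\mathcal F-k\le\sum_{a\ge1}\big(n\|D\|_2+\|\partial_{H_a}D\|_2\big). \tag{B4}$$

The entries of $D$ are polynomials of degree at most $n+4$ in the entries of $U$ and $\bar U$. On this subspace of $L^2(dU)$, the operator $i\partial_{H_a}$ is Hermitian. Its eigenvalues are sums of at most $n+4$ eigenvalues of $\pm H_a$. Hence
$$\int dU\,\|\partial_{H_a}D\|_2^2\le(n+4)^2\int dU\,\|D\|_2^2.$$
Put $\varepsilon=1-\int dU\,\mathcal F$. Averaging (B4) and applying Cauchy–Schwarz gives
$$d^2-k\le d^2\varepsilon+d^3(2n+4)\sqrt\varepsilon\le d^3(2n+5)\sqrt\varepsilon,$$
which is the first claim.

### 3. Exact schemes

Purify an exact scheme. The branch that stops after $l$ uses defines a completely positive map dominated by $\Phi_W$, whose Choi matrix has rank one. So this branch equals $W\otimes g_l$, with $g_l$ polynomial in $U$ and $\bar U$.

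Let $D_n$ be the branch that is about to make use number $n+1$. Then
$$V=\bigoplus_{l\le n}(W\otimes g_l)\oplus D_n$$
is an isometry. It follows that $D_n^\dagger D_n=q_n\mathbb 1$, where $q_n$ is the probability of making more than $n$ uses. Fix $U$ and assume that the expected number of uses $\bar n=\sum_{j\ge0}q_j$ is finite.

Equation (B3) holds with $V_j=U^\dagger D_{j-1}$. Its right side is completely positive in $H$ and takes the value $\sum_{j<n}q_j\mathbb 1$ at $H=\mathbb 1$. On the other hand, up to a scalar,
$$V^\dagger\partial_HV=(1-q_n)W^\dagger\partial_HW+D_n^\dagger\partial_HD_n.$$
Here $\|D_n\|_2=d\sqrt{q_n}$, and the product rule gives $\|\partial_{H_a}D_n\|\le\sum_{j<n}\sqrt{q_j}\le\sqrt{n\bar n}$. By (B1) and (B2),
$$(1-q_n)d^2\le\bar n+d^3\sqrt{nq_n\bar n}.$$
The sequence $q_n$ is nonincreasing and summable, so $nq_n\to0$. Therefore $\bar n\ge d^2$. ∎

## Appendix C: Proof of inequality (2)

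### 1. Reduction to state preparation

Take a scheme with $n$ uses and average infidelity $\varepsilon$. Conjugating the box and the scheme by a random unitary makes the infidelity equal to $\varepsilon$ for every $U$. In the notation of Appendix B, $\|D\psi\|^2\le d^2\varepsilon$, so the infidelity is at most $d^2\varepsilon$ on every pure input.

As in [4], restrict to $U=U_2\oplus\mathbb 1_{d-2}$. This box can be simulated with one use of a qubit box, whose basis we call $b_0,b_1$. Apply the scheme to half of a singlet, with the pointer in $|0\rangle$. Up to a phase, the ideal output is
$$\big(|b_0\rangle|b_1\rangle|0\rangle-|b_1\rangle|b_0\rangle|1\rangle\big)/\sqrt2.$$
Reading the pointer tells us which qubit is in the state $b_0$. We thus obtain a procedure that uses the qubit box $n$ times and outputs a qubit whose probability of being found in $b_1$ is at most $d^2\varepsilon$.

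### 2. A technical lemma

Parametrize the basis by a uniformly random unit vector $z\in\mathbb C^2$:
$$\langle b_0|=(z_1,z_2),\qquad|b_1\rangle=(-z_2,z_1)^\top.$$
Norms and inner products below are those of $L^2$ in $z$. Let $\mathrm{Hol}_l$ be the space of homogeneous polynomials of degree $l$ in $z_1,z_2$ with vector coefficients, and put $\mathrm{Hol}_{-1}=\{0\}$. The next lemma refines the universal-NOT bound [21].

**Lemma 6.** *Let $F\in\mathrm{Hol}_l$, $l\ge0$, take values in $\mathbb C^2\otimes\mathcal H$, and let $p=\langle b_0|F\in\mathrm{Hol}_{l+1}$. Then $\langle b_1|F=s+r$, where $s\in\mathrm{Hol}_{l-1}$, $r\perp s$ and $\|r\|^2=\|p\|^2/(l+1)$. In particular, $\|\langle b_1|F\|^2\ge\|F\|^2/(l+2)$.*

*Proof.* Let $G=\nabla p/(l+1)$. Euler's identity gives $\langle b_0|G=p$. So $z_1(F-G)_1+z_2(F-G)_2=0$, which implies $F-G=|b_1\rangle s$ with $s\in\mathrm{Hol}_{l-1}$. Put $r=\langle b_1|G$.

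Monomials are orthogonal, with $\|z_1^az_2^b\|^2=a!\,b!/(a+b+1)!$. Hence $\langle\partial_ip,f\rangle=(l+2)\langle p,z_if\rangle$ for $f\in\mathrm{Hol}_l$. It follows that
$$\langle G,F'\rangle=\frac{l+2}{l+1}\,\big\langle p,\ z_1F'_1+z_2F'_2\big\rangle\qquad\text{for all }F'\in\mathrm{Hol}_l.$$
The choice $F'=F-G$ gives $r\perp s$. The choice $F'=G$ gives $\|p\|^2+\|r\|^2=\frac{l+2}{l+1}\|p\|^2$. The last claim follows from $\|F\|^2=\|p\|^2+\|\langle b_1|F\|^2$. ∎

### 3. Choosing the outcomes

Purify the operations between uses of the box. Given the first $j$ outcomes, let $\Psi_j(z)$ be the unnormalized state just before the next use, or the output if $j=n$. Then $\Psi_0$ is a constant unit vector. After an outcome $y$, the state $\Psi_{j+1}$ is the image of $\langle b_y|\Psi_j$ under an isometry independent of $z$.

Put
$$\eta=\frac1{4\sqrt{n+2}},\qquad\eta_j=4(\eta/4)^{2^{n-j}}.$$
Then $\eta_{j+1}=2\sqrt{\eta_j}$, $\eta_n=\eta$, and $\eta_j<1/9$ for $j<n$.

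We choose outcomes so that $\|\Psi_{j+1}\|\ge\sqrt{\eta_j}\,\|\Psi_j\|$ and
$$\|\Psi_j-F_j\|\le\eta_j\|\Psi_j\|\quad\text{for some }F_j\in\mathrm{Hol}_l,\ l\le j. \tag{C1}$$
Since $\eta_j<1$, condition (C1) forces $F_j\ne0$, so $l\ge0$. It holds for $j=0$. Given it for $j$, apply Lemma 6 to $F_j$ and distinguish two cases.

- If $\|\langle b_0|\Psi_j\|\ge\sqrt{\eta_j}\,\|\Psi_j\|$, choose outcome 0. The polynomial $p$ approximates $\langle b_0|\Psi_j$ with relative error at most $\sqrt{\eta_j}$.
- Otherwise choose outcome 1. Then $\|\langle b_1|\Psi_j\|\ge\sqrt{1-\eta_j}\,\|\Psi_j\|$ and $\|r\|\le\|p\|\le(\sqrt{\eta_j}+\eta_j)\|\Psi_j\|$. So $s$ approximates $\langle b_1|\Psi_j$ with relative error at most $(\sqrt{\eta_j}+2\eta_j)/\sqrt{1-\eta_j}\le2\sqrt{\eta_j}$.

This completes the induction, and it gives $\|\Psi_n\|\ge\prod_{j<n}\sqrt{\eta_j}\ge(\eta/4)^{2^n-1}$.

Finally, apply the last claim of Lemma 6 to $F_n$ and the output qubit. The chosen sequence of outcomes alone contributes $\|\langle b_1|\Psi_n\|^2$ to the probability of finding $b_1$. Therefore
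$$d\sqrt\varepsilon\ge\|\langle b_1|\Psi_n\|\ge\Big(\frac{1-\eta}{\sqrt{n+2}}-\eta\Big)\|\Psi_n\|\ge2\eta\|\Psi_n\|\ge(\eta/4)^{2^n}.$$
Squaring gives (2). ∎
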